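# Diagonal attention can be quadratically cheaper than a sink

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the $\ell_2$ cost comparison between attention sinks and diagonal patterns of Súkeník, López Amado, Lampert and Mondelli can be improved. For a clustered copy-paste task, they give a sufficient condition for the sink to be cheaper, and they conjecture that the cost of a sink is at least of the order of the rank of the token variation. We disprove the conjecture as stated, and we prove it with effective rank in place of rank whenever no single cluster dominates. Next, we show that diagonal attention escapes this bound. On $r$ tokens with orthogonal variation, with the context length and the other task parameters fixed, every sink costs $\Omega(r)$ while the best diagonal solution costs $r^{1/2+o(1)}$. A general lower bound shows that the exponent $1/2$ is optimal. Finally, for orthogonal variation and any context length, we find the asymptotically exact threshold at which the preference switches. With partial rotary embeddings there is no threshold, and diagonal attention is cheaper for all large $r$.

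## 1 Introduction

Softmax forces an attention head to put its mass somewhere, even on tokens that have nothing to retrieve. Pretrained transformers often put it on the beginning-of-sequence (BOS) token, which creates an *attention sink* [2]. A token can also avoid communication by attending to itself, which creates a *diagonal pattern*.

Súkeník et al. [1] compare the two options through the squared weight norm of a transformer block. In their generic task, tokens form $C$ groups, and the variation within groups has size $\delta$ and rank $r_\eta$. Diagonal attention has to tell similar tokens apart, so its query-key cost is large when $\delta$ is small. This gives a sufficient condition for the sink to be cheaper.

The opposite direction is left open. The only lower bound on the sink in [1] concerns queries and keys, and it vanishes as the dimension grows. The authors conjecture a bound of order $r_\eta+C$. Their two constructions spend $5(r_\eta+C)$ and $3(r_\eta+C)$ on values and the MLP, which suggests that diagonal attention can gain at most a constant factor. We address these questions as follows.

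- Section 5 bounds the cost of every sink from below by an effective rank, and shows by an example that the rank itself does not work. For orthogonal variation, it gives the exact leading constant.
- Section 6 shows that the value and MLP cost of diagonal attention is $o(r)$ on $r$ tokens with orthogonal variation, at every context length. It is $r^{1/2+o(1)}$ when each copy operation averages boundedly many tokens. A square-root lower bound holds for general geometry.
- Section 7 derives the exact threshold between the two patterns and the quadratic separation. It also treats partial rotary embeddings.

## 2 Related work

**Attention sinks.** Sinks are studied as a way to switch a head off in [3, 4, 5], and their interaction with normalization is examined in [6]. Our model and task come from [1], and our query-key estimates follow its arguments. To our knowledge, no earlier work bounds the value and MLP cost of this task from below, or proves that diagonal attention is cheaper on some instance of it.

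**Representation cost.** Weight decay on a two-layer ReLU network is equivalent to a path-norm penalty; see [7] for vector outputs and [8] for the effect of additional linear layers. The closest precedent for our mechanism is [9], where $K$ classes are stored at rank $\Theta(\sqrt K)$ and a ReLU restores full rank, at a lower cost than deep neural collapse. For scalar labels, [10] approximately memorizes $n$ well-dispersed points with total weight $\tilde O(\sqrt n)$. Here, the block must reproduce exact averages of tokens, through a residual connection and RMSNorm.

**Codes and superposition.** Storing many features in few dimensions is known as superposition [11]. Our decoder combines Kautz–Singleton codes [12], the count-min rule [13], random-sign features for monomials [14] and Barron's Fourier argument [15]. That rotary embeddings can produce diagonal heads from position alone is due to [16].

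## 3 Problem setup

**Model.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $[v_a]$ for the matrix with columns $v_a$. We use the single-head causal block of [1], with all embeddings divided by $\sqrt d$. This does not change any weight matrix. Tokens are then unit vectors, and the score of query $x$ on key $x'$ is $\sqrt d\,x^\top W_{QK}x'$, where $W_{QK}=W_Q^\top W_K$.

Attention is hard with margin $\kappa$: the prescribed keys tie, beat all other keys by at least $\kappa$, and receive equal weights. We assume $0<\kappa\le\sqrt d$. If $\mu$ is the mean of the tokens that $x$ attends to, the block outputs $y+g(z)$, where
$$
y=x+W\mu,\qquad z=\frac{y}{|y|},\qquad g(z)=b_0+\sum_k a_k\,\sigma(\langle w_k,z\rangle+b_k).
$$
Here $W=W_OW_V$, $\sigma$ is the ReLU, and the *state* $y$ must be nonzero. As in [1, Theorem 7.2], biases are free and the width is not restricted.

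**Task.** The BOS token $x_0$, the centroids $\bar d_1,\dots,\bar d_C$ and the copy-paste tokens $c_1,\dots,c_C$ are unit vectors. Their pairwise inner products are at most $\min\{1/20,1/(8C)\}$ in absolute value. The dormant tokens of group $c$ are
$$
x_i=\lambda\bar d_c+\eta_i\quad(i\in I_c),\qquad |\eta_i|=\delta\in(0,\tfrac12],\qquad \lambda=\sqrt{1-\delta^2}.
$$
The $\eta_i$ are orthogonal to the $2C+1$ vectors above, and their span has dimension $r_\eta$.

A sequence consists of $x_0$ followed by distinct tokens. (A repeated dormant token would make the diagonal pattern infeasible.) An occurrence of $c_c$ is *active* if the set $S\subset I_c$ of group members preceding it is nonempty, and *idle* otherwise. The *copy width* is the largest $|S|$ that occurs, so it is smaller than the context length $T$. We assume that every singleton $S$ occurs.

The block must leave BOS and idle tokens unchanged. It must map a dormant $x_i$ to $(1+\phi)x_i$, and an active $c_c$ to $c_c+\phi\,|S|^{-1}\sum_{i\in S}x_i$. The gain $\phi\in[1-\epsilon,1+\epsilon]$ may depend on the occurrence, and $\epsilon\in[1/20,1/4]$.

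In both patterns, active tokens attend to $S$. Dormant and idle tokens attend to BOS in the *sink* pattern, and to themselves in the *diagonal* pattern.

**Cost.** The cost is the sum of the squared Frobenius norms of the six weight matrices. Once a pattern is prescribed, queries and keys are constrained separately from the other weights. Hence the infimal cost is $\mathcal R=\mathcal Q+\mathcal V$, and balancing the factors gives
$$
\mathcal Q=\inf\, 2\|W_{QK}\|_*,\qquad \mathcal V=\inf\big(2\|W\|_*+2\|g\|_{\rm p}\big),\qquad \|g\|_{\rm p}:=\sum_k|a_k||w_k|.
$$
Let $\Sigma_c$ be the sum of $(x_i-x_j)(x_i-x_j)^\top$ over the pairs in $I_c$ that occur in both orders. Put $\Sigma=\sum_c\Sigma_c$, which we assume is nonzero, and define
$$
r_{\rm eff}=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},\qquad \theta=\frac{\kappa}{\delta^2\sqrt d}.
$$
It is proved in [1, Theorem 7.2 and Appendix D.2] that
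$$
\frac{\kappa C}{2\sqrt d}\le\mathcal R_{\rm sink}\le\frac{12\kappa C}{\sqrt d}+5(r_\eta+C),\qquad \mathcal R_{\rm diag}\ge\theta\, r_{\rm eff},\qquad \mathcal V_{\rm diag}\le3(r_\eta+C).\tag{1}
$$

**Orthogonal instances.** An instance is *orthogonal* if:

- $\eta_i=\delta e_i$ for $i\in[r]$, and the vectors $x_0,\bar d_c,c_c,e_i$ are orthonormal;
- every group has $r/C\ge2$ members, and all pairs within a group occur in both orders;
- $\delta\le1/4$ and $d\ge2r$.

For example, the data may consist of all sequences of $T$ distinct tokens, for any $2\le T\le r+C$. An orthogonal instance has $r_\eta=r$ and $r_{\rm eff}=r-C$. We write $\bar e_S=|S|^{-1}\sum_{i\in S}e_i$ and set
$$
\theta_*=(1-\epsilon)\sqrt{1-\lambda^2/C}.
$$

## 4 Warm-up: What one linear layer saves an MLP

Under a sink, all dormant tokens receive the same attention output, so they reach RMSNorm merely translated. Under diagonal attention, they first pass through $W$. The result below isolates the effect of this additional layer. The proof is in Appendix A.

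**Proposition 4.1.** *Let $e_1,\dots,e_r$ be orthonormal, with $r\ge2$, and let $k=\lceil\log_2r\rceil$.*

*(i) If $g(e_i)=e_i$ for all $i$, then $\|g\|_{\rm p}\ge r-1$.*

*(ii) There are $W$ and $g$ with $g(We_i)=e_i$ for all $i$ and $\|W\|_*+\|g\|_{\rm p}\le3k^{3/2}\sqrt r$.*

A neuron with unit weights varies by about $r^{-1/2}$ across typical orthonormal inputs. After the inputs are compressed to $k$ bits, it varies by a constant, and parities of the bits become cheap features. The next two sections carry this contrast over to the full block.

## 5 The cost of a sink

We start with a bound for general geometry. The proofs for this section are in Appendix B.

**Theorem 5.1.** *Every instance satisfies*
$$
\mathcal V_{\rm sink}\ge\frac{\operatorname{tr}\Sigma-\max_c\operatorname{tr}\Sigma_c}{4\|\Sigma\|}.
$$
*Moreover, every sink solution with $Wx_0=0$ costs at least $\frac32r_{\rm eff}$.*

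If no group carries more than half of $\operatorname{tr}\Sigma$, the first bound is at least $r_{\rm eff}/8$. This proves the conjecture of [1] for such instances whenever $r_{\rm eff}=\Omega(r_\eta+C)$. Without a condition on the effective rank, the conjecture fails.

**Proposition 5.2.** *Fix $C,s\ge1$, $\gamma>0$ and $\delta\in(0,1/2]$. For all large multiples $r$ of $C$ and all $d\ge2r$, there are $r$ dormant tokens with $r_\eta=r$ such that, on any data of copy width at most $s$,*
$$
\mathcal R_{\rm sink}=O(r^{1/2+\gamma}).
$$
*The solution has $Wx_0=0$, and the smallest singular value of $[\eta_i]$ is bounded below independently of $r$.*

On orthogonal instances, the leading term can be computed.

**Theorem 5.3.** *Fix $C$ and consider orthogonal instances with $r$ large. Uniformly in all other parameters,*
$$
\mathcal V_{\rm sink}=2\theta_*r+O(r^{3/4})\quad\text{if }C\ge2,\qquad \delta r\le\mathcal V_{\rm sink}\le7\delta r+O(1)\quad\text{if }C=1.
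$$

Two effects determine the constant. *(i)* The BOS value acts as a bias that recenters the dormant tokens. This shrinks their norm to $\sqrt{1-\lambda^2/C}$, and RMSNorm then magnifies their differences at no cost. One bias can cancel one centroid but not two, which is why Theorem 5.1 discards a group. *(ii)* Copying costs only $O(C)$ more. The attention output can cancel $c_c$ and leave a faint copy of the average. RMSNorm magnifies this copy, and the MLP weights used by dormant tokens then serve active tokens too.

**Summary.** When several groups contribute, a sink pays at least a constant multiple of the effective rank. It need not pay for the full rank.

## 6 The cost of diagonal attention

To use Proposition 4.1 in the block, we need a code from which averages of tokens can be decoded exactly after normalization. The code must also be removed from the residual stream. The proofs for this section are in Appendix C.

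**Theorem 6.1.** *Fix $C,s\ge1$ and $\gamma>0$. There are constants $K=K(C,s,\gamma)$ and $K_0=K_0(C)$ such that the following hold for all orthogonal instances with $r\ge K$.*

*(a) If the copy width is at most $s$, then $\mathcal V_{\rm diag}\le Kr^{1/2+\gamma}$.*

*(b) For any copy width, $\mathcal V_{\rm diag}\le K_0\,\delta r/\sqrt s+Kr^{3/4+\gamma}$.*

*In particular, $\mathcal V_{\rm diag}=o(r)$ uniformly in $\delta,\epsilon,d$ and the data.*

In part (a), $W$ writes each token as a Reed–Solomon codeword in a small subspace, and the MLP decodes sparse averages of codewords. Part (b) treats long averages separately. Since $|\bar e_S|=|S|^{-1/2}$, RMSNorm can magnify them more, and a linear decoder with small weights suffices.

The exponent in part (a) cannot be improved, whatever the geometry.

**Theorem 6.2.** *Every instance satisfies $\mathcal V_{\rm diag}\ge\sqrt{r_{\rm eff}}-1$.*

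Combining this with (1) gives
$$
\mathcal R_{\rm sink}\le17\,\frac{r_\eta+C}{r_{\rm eff}}\,(\mathcal R_{\rm diag}+1)^2.\tag{2}
$$
Thus the advantage of diagonal attention is at most quadratic whenever $r_{\rm eff}=\Omega(r_\eta+C)$.

**Summary.** Diagonal attention gives dormant tokens an encoder in front of the MLP. This can reduce the cost to about the square root of the effective rank, and no further.

## 7 The exact trade-off between sink and diagonal patterns

Adding the query-key costs gives the main result, proved in Appendix D.

**Theorem 7.1.** *Fix $C\ge2$. Along any sequence of orthogonal instances with $r\to\infty$,*
$$
\frac{\mathcal R_{\rm diag}}{\mathcal R_{\rm sink}}=(1+o(1))\,\frac{\theta}{\theta_*}+o(1).
$$
*If, in addition, $\delta$ and $\kappa$ are fixed and the copy width is bounded, then*
$$
\mathcal R_{\rm sink}=\Theta(r),\qquad \mathcal R_{\rm diag}=r^{1/2+o(1)}.
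$$

The second statement holds for every $d\ge2r$, so it does not rely on a very large ambient dimension to suppress the query-key cost. By (2), its exponent is the best possible. The table compares our results with (1) on these instances, up to lower-order terms.

| | Bounds (1) | This paper |
|---|---|---|
| Total sink cost | between $\kappa C/(2\sqrt d)$ and $5r$ | $2\theta_*r$ |
| Diagonal value and MLP cost | at most $3r$ | $o(r)$; $r^{1/2+o(1)}$ for bounded copy width |
| Sink is cheaper | if $\theta>5$ | if $\theta>\theta_*$ |
| Diagonal is cheaper | no case established | if $\theta<\theta_*$ |

The constant $5$ in the criterion of [1] can therefore be lowered to $\theta_*<1$ on orthogonal instances, and no further.

**Extension to rotary embeddings.** A rigorous comparison under RoPE is also left open in [1]. We treat partial RoPE, since active tokens need scores that do not depend on position. For a query $x$ at position $t$ and a key $x'$ at position $t'$, the score is
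$$
\sqrt d\,\langle\Phi_tW_Qx,\Phi_{t'}W_Kx'\rangle.
$$
The map $\Phi_t$ fixes a subspace of dimension at least $C+1$ and rotates orthogonal planes by angles $t\omega_j$. We assume that each interval $[2^{-a-1},2^{-a}]$, for $a=0,\dots,\lceil\log_2T\rceil$, contains a frequency $\omega_j$. In this setting, $\mathcal Q$ is the infimum of $\|W_Q\|_F^2+\|W_K\|_F^2$.

**Corollary 7.2.** *Fix $C\ge2$. Under partial RoPE, along any sequence of orthogonal instances with $r\to\infty$, we have $\mathcal R_{\rm sink}=(2+o(1))\theta_*r$ and $\mathcal R_{\rm diag}=o(r)$.*

This holds however large $r_{\rm eff}/\delta^2$ is. Hence that quantity, measured on the input embeddings, cannot by itself certify a preference for sinks under partial RoPE.

**Summary.** On orthogonal instances, the query-key cost of the diagonal competes with the MLP cost of the sink. Partial RoPE makes the first negligible and leaves the second unchanged.

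## 8 Concluding remarks

For the generic task of [1], we showed that: *(i)* the conjectured lower bound on sinks fails for rank, and holds for effective rank when no group dominates; *(ii)* diagonal attention can be quadratically cheaper, and no more when the effective rank is of the order of $r_\eta+C$; and *(iii)* on orthogonal instances, the preference switches at $\theta=\theta_*$.

These results concern optimal weights, and we make no claim that training finds them. The constant in Theorem 6.1 grows quickly with $s$ and $1/\gamma$, and the decoders may be wide. The upper bounds in Theorems 5.3 and 6.1(b) apply ideal RMSNorm to small vectors, whereas the quadratic separation does not. Two questions remain. What is the exact order of $\mathcal V_{\rm diag}$ when the copy width grows with $r$? Does the quadratic separation survive at MLP width $O(d)$?

## A Proofs for Section 4

### A.1 A secant inequality

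All our lower bounds on the MLP use the following lemma.

**Lemma A.1.** *For any network $g$, finite families of vectors $z_a,z'_a,\xi_a$, and weights $\omega_a\ge0$,*
$$
\sum_a\omega_a\big|\langle\xi_a,g(z_a)-g(z'_a)\rangle\big|\le\|g\|_{\rm p}\,\big\|[\xi_a]\big\|\,\big\|[\omega_a(z_a-z'_a)]\big\|.
$$

*Proof.* Since $\sigma$ is 1-Lipschitz, a neuron with input weight $w$ and output weight $v$ contributes at most $\sum_a|\langle\xi_a,v\rangle|\,|\langle w,\omega_a(z_a-z'_a)\rangle|$. Apply Cauchy–Schwarz and sum over neurons. ∎

*Proof of Proposition 4.1.* For (i), apply Lemma A.1 with $z_i=e_i$, $z'_i=0$, $\omega_i=1$ and $\xi_i=e_i-\bar e_{[r]}$. Both matrices have norm one, and $\sum_i\langle\xi_i,e_i-g(0)\rangle=r-1$.

For (ii), let the $We_i$ be distinct points of $\{\pm1\}^k$, so that $\|W\|_*\le\sqrt k\,\|W\|_F=k\sqrt r$. Define $H$ on the cube by $H(We_i)=e_i$, and $H=0$ elsewhere. Expand it as
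$$
H(z)=\sum_{U\subset[k]}\hat H_U\prod_{l\in U}z_l.
$$
Parseval gives $\sum_U|\hat H_U|^2=r2^{-k}$, so $\sum_U|\hat H_U|\le\sqrt r$. Each nonconstant parity is a piecewise linear function of $\sum_{l\in U}z_l$ with $|U|$ pieces of slope $\pm1$. Its path norm is therefore at most $2k^{3/2}$. Summing over $U$ proves the claim. ∎

### A.2 Decoding averages

We now extend the upper bound to averages. Fix $C,s,\gamma$. Implied constants depend only on these.

For a function $H$ on a finite subset $Z$ of the unit sphere, let $\|H\|_Z$ be the infimum of $\|g\|_{\rm p}$ over networks that equal $H$ on $Z$. Every function on $Z$ can be interpolated, so this is a seminorm on a finite-dimensional space.

Call a scalar function on $Z$ *$\Lambda$-simple* if it equals $f(A_1(z),\dots,A_p(z))$, where:

- $f$ is smooth on $\mathbb R^p$ and depends only on $C,s,\gamma$;
- each $A_j$ is affine, is $O(1)$ on $Z$, and has gradient of norm $O(\Lambda)$.

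Bounded constants are simple. The class is closed under a bounded number of sums, products and compositions with fixed smooth functions. In particular, we may invert a simple function that is bounded away from zero, or threshold one across a fixed gap in its values.

**Lemma A.2.** *If $h$ is $\Lambda$-simple, then $\|h\|_Z=O(\Lambda)$.*

*Proof.* Multiply $f$ by a smooth cutoff equal to one on a fixed cube containing all values of $A=(A_1,\dots,A_p)$. Fourier inversion gives
$$
h(z)=\int m(\xi)\cos\big(\langle\xi,A(z)\rangle+\varphi(\xi)\big)\,d\xi,
$$
where $m\ge0$ is fixed and decays faster than any polynomial.

The argument of the cosine is affine in $z$ with gradient $O(\Lambda|\xi|)$. On $Z$, it ranges over an interval of length $O(|\xi|)$. The piecewise linear interpolant of the cosine at these finitely many values has initial slope at most one in absolute value, and total slope variation $O(|\xi|)$. So the cosine has seminorm $O(\Lambda|\xi|(1+|\xi|))$. The triangle inequality for integrals completes the proof. ∎

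**Lemma A.3 (gating).** *Let $Z'\subset Z$ be nonempty. Let $\Gamma$ be affine with gradient norm $G$, with $\Gamma=0$ on $Z'$ and $\Gamma\ge1$ on $Z\setminus Z'$. The extension by zero of a function $H$ on $Z'$ has seminorm at most $(1+4G)\|H\|_{Z'}+G\max_{Z'}|H|$.*

*Proof.* Take a network for $H$ on $Z'$ with path norm $m$. A neuron with $b_k>|w_k|$ is affine on the unit ball, so we may lower its bias to $|w_k|$ and compensate in $b_0$. Every preactivation is now at most $2|w_k|$, and hence $|b_0|\le\max|H|+2m$.

Subtract $2|w_k|\Gamma(z)$ from the $k$-th preactivation, and replace $b_0$ by $b_0\,\sigma(1-\Gamma(z))$. The new network is unchanged on $Z'$ and vanishes on $Z\setminus Z'$. Its path norm is at most $(1+2G)m+G|b_0|$. ∎

**The code.** Choose an integer $\ell\ge2$ with $1/(2\ell)\le\gamma$, and put $M=s\ell$. Let $q$ be the least prime with $q^\ell\ge r$. Then $q=O(r^{1/\ell})$, and $q\ge M$ for large $r$. Note that
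$$
q=O(\sqrt{rq}),\qquad \sqrt{rq}=O(r^{1/2+\gamma}).
$$
Let $x_0,\bar d_c,c_c,e_i$ be orthonormal. Since $d\ge2r$, for large $r$ we can extend them by orthonormal *tags* $t_1,\dots,t_C$ and by vectors $f_{j,a}$, with $j\in[M]$ and $a\in\mathbb F_q$. Let $P_E$ and $P_F$ be the projectors onto $E=\operatorname{span}\{e_i\}$ and $F=\operatorname{span}\{f_{j,a}\}$. Coordinates and the norm $|\cdot|_1$ on $F$ refer to the basis $f_{j,a}$.

Choose distinct polynomials $\pi_1,\dots,\pi_r$ of degree less than $\ell$ over $\mathbb F_q$, and set
$$
\zeta_i=\sum_{j=1}^Mf_{j,\pi_i(j)},\qquad \bar\zeta_S=\frac1{|S|}\sum_{i\in S}\zeta_i.
$$
Then $|\zeta_i|^2=M$, $|\bar\zeta_S|^2\le M$ and $|\bar\zeta_S|_1=M$. The matrix $[\zeta_i]$ has rank at most $Mq$, so $\|[\zeta_i]\|_*\le M\sqrt{rq}$.

**Lemma A.4 (decoder).** *There is a map $D:F\to E$ with $D(0)=0$ and $D(\bar\zeta_S)=\bar e_S$ for $1\le|S|\le s$, which has the following property. Suppose that $\Lambda|P_Fz|_1=O(1)$ on $Z$, and that $h$ and $\psi$ are $\Lambda$-simple. Put $u(z)=h(z)\Lambda P_Fz$. Then*
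$$
\|\psi\,D(u)\|_Z+\|\psi\,u\|_Z=O(\Lambda\sqrt{rq}).
$$

*Proof.* Fix $i$ and a set $S$ with $1\le|S|\le s$. Each polynomial indexed by $S\setminus\{i\}$ agrees with $\pi_i$ at no more than $\ell-1$ points. As $s(\ell-1)<M$, at some $j\in[M]$ none of them agrees with $\pi_i$. Therefore
$$
\min_{j\in[M]}(\bar\zeta_S)_{j,\pi_i(j)}=\langle e_i,\bar e_S\rangle.
$$
Let $Q$ be a real polynomial that equals the minimum of its $M$ arguments on the grid $\{0,1/s!,\dots,1\}^M$. It depends only on $s$ and $\ell$, and $Q(0)=0$. The map
$$
D(u)=\sum_{i=1}^rQ\big(u_{1,\pi_i(1)},\dots,u_{M,\pi_i(M)}\big)\,e_i
$$
then has the required values.

Consider one monomial $X_{j_1}\cdots X_{j_k}$ of $Q$, where indices may repeat. For independent uniform sign vectors $\varsigma^1,\dots,\varsigma^k\in\{\pm1\}^q$,
$$
\sum_i e_i\prod_{l=1}^ku_{j_l,\pi_i(j_l)}
=\mathbb E\Big[\Big(\sum_ie_i\prod_{l=1}^k\varsigma^l_{\pi_i(j_l)}\Big)\prod_{l=1}^k\Big(\sum_a\varsigma^l_a\,u_{j_l,a}\Big)\Big].
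$$
The vector in the first parentheses has norm $\sqrt r$ and does not depend on $z$. Each form $\Lambda\sum_a\varsigma^l_a\langle f_{j_l,a},z\rangle$ is $O(1)$ on $Z$ and has gradient norm $\Lambda\sqrt q$. So the last product, multiplied by $\psi$, is $\Lambda\sqrt q$-simple, uniformly in the signs.

Apply Lemma A.2, average over the signs, and sum over the $O(1)$ monomials. This gives $\|\psi D(u)\|_Z=O(\Lambda\sqrt{rq})$. Finally, $\psi u$ has $Mq$ coordinates and each is $\Lambda$-simple, so $\|\psi u\|_Z=O(\Lambda q)$. ∎

## B Proofs for Section 5

We first record two identities. For dormant tokens $x_i,x_j$ in one group, put $\Delta=x_i-x_j$. As both tokens have unit norm, any admissible gains satisfy
$$
\langle\Delta,\phi_ix_i-\phi_jx_j\rangle=\tfrac12(\phi_i+\phi_j)|\Delta|^2\ge\tfrac34|\Delta|^2.\tag{3}
$$
For states $y_i=R_iz_i$ and $y_j=R_jz_j$ of norms $R_i,R_j$, put $\omega=(R_i+R_j)/2$. Then
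$$
\omega(z_i-z_j)=(y_i-y_j)-\tfrac12(R_i-R_j)(z_i+z_j),\tag{4}
$$
and the last term has norm at most $|R_i-R_j|$.

In all constructions below, $W$ is zero on the directions that are not mentioned.

### B.1 Proof of Theorem 5.1

Let $v=Wx_0$. A dormant token has state $y_i=x_i+v$, and $g(z_i)=\phi_ix_i-v$. Write $v=v_\parallel+v_\perp$, where $v_\parallel$ is the projection onto the span of the $\eta_i$.

Call group $c$ *good* if $|\lambda\bar d_c+v_\perp|\ge1/2$. For $c\ne c'$, we have $\lambda^2|\bar d_c-\bar d_{c'}|^2\ge\frac34\cdot\frac{19}{10}>1$. Hence at most one group is not good.

In a good group, $R_i\ge1/2\ge\delta$ and $|v_\parallel|\le|v_\parallel+\eta_i|+\delta\le2R_i$. So $|v_\parallel|\le R_i+R_j$ for each pair in it. Since $R_i^2-R_j^2=2\langle v_\parallel,\Delta\rangle$, we obtain
$$
|R_i-R_j|\le2|\langle\hat v,\Delta\rangle|,
$$
where $\hat v=v_\parallel/|v_\parallel|$, or $\hat v=0$ if $v_\parallel=0$. Summed over the pairs defining $\Sigma$, the squares of the right-hand side total at most $4\|\Sigma\|$.

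Apply Lemma A.1 to those pairs that lie in good groups, with $\xi=\Delta$ and the weights $\omega\ge1/2$ from (4). The first matrix has norm at most $\|\Sigma\|^{1/2}$. By (4), the second has norm at most $3\|\Sigma\|^{1/2}$. Together with (3), this gives
$$
\tfrac38\big(\operatorname{tr}\Sigma-\max_c\operatorname{tr}\Sigma_c\big)\le3\|g\|_{\rm p}\|\Sigma\|.
$$
The cost is at least $2\|g\|_{\rm p}$, which proves the first claim.

If $v=0$, then $z_i=x_i$. Lemma A.1 on all pairs, with $\omega=1$, gives $\|g\|_{\rm p}\ge\frac34r_{\rm eff}$. ∎

### B.2 Proof of Proposition 5.2

Use the orthonormal vectors and the code of Appendix A.2. Set $\eta_i=\delta'(e_i+\zeta_i)$, with $\delta'=\delta/\sqrt{1+M}$. Then $|\eta_i|=\delta$, and all $r$ singular values of $[\eta_i]$ are at least $\delta'$.

For the attention pattern, take
$$
W_{QK}=\frac\kappa{\sqrt d}\sum_c\Big[\Big(\frac{\bar d_c}\lambda+c_c\Big)x_0^\top+\frac2\lambda\,c_c\bar d_c^\top\Big].\tag{5}
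$$
Every query other than BOS gives score $\kappa$ to BOS. The query $c_c$ gives score $2\kappa$ to the dormant tokens of its group, and all other scores are zero. This realizes the sink at cost $O(C)$, for any choice of the $\eta_i$.

Let $W$ be the projector onto $F\oplus\operatorname{span}\{\bar d_c\}$, so $Wx_0=0$ and $\|W\|_*=O(q)$. With all gains equal to one, the MLP must act as follows.

| Token | State | Required MLP output |
|---|---|---|
| BOS or idle | $x_0$ or $c_c$ | $0$ |
| dormant | $x_i$ | $\lambda\bar d_c+\delta'e_i+\delta'\zeta_i$ |
| active | $c_c+\lambda\bar d_c+\delta'\bar\zeta_S$ | $\delta'\bar e_S$ |

The form $\langle\bar d_c,z\rangle/\lambda$ equals $1/|y|$ on the dormant and active states of group $c$, and zero on all other states. Its value is $1$ on the dormant states and lies in $[0.70,0.76]$ on the active ones. Thus the indicator $\chi_c$ of the dormant states of group $c$ is 1-simple. So is the function $h$ that equals $|y|$ on dormant and active states and zero elsewhere.

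With $\Lambda=1/\delta'$, the vector $u=h\Lambda P_Fz$ equals $0$, $\zeta_i$ and $\bar\zeta_S$ in the three rows. The required output is therefore
$$
\delta'D(u)+\sum_c\chi_c\,(\lambda\bar d_c+\delta'u).
$$
By Lemmas A.2 and A.4, its seminorm is $O(\sqrt{rq})$. ∎

### B.3 Proof of Theorem 5.3

Put $\tau=1-\epsilon$, $\rho=\sqrt{1-\lambda^2/C}$, $n=r/C$ and $\bar d=C^{-1}\sum_c\bar d_c$. Then $\theta_*=\tau\rho$, and $\rho=\delta$ when $C=1$.

**Lower bound.** Let $v=Wx_0$, $p_c=\lambda\bar d_c+v$ and $H_c=(|p_c|^2+\delta^2)^{1/2}$. The vector $(\lambda(\bar d_c-\bar d),\delta)$ has norm $\rho$, so Cauchy–Schwarz gives
$$
\rho H_c\ge\lambda\langle p_c,\bar d_c-\bar d\rangle+\delta^2.
$$
Summing over $c$ cancels $v$ and yields
$$
\sum_cH_c\ge C\rho.\tag{6}
$$

*Step 1: blocks of nearly equal norm.* For $i\in I_c$, the state is $y_i=p_c+\delta e_i$, and $R_i^2-H_c^2=2\delta\langle p_c,e_i\rangle$. Since $|p_c|\le H_c$, the numbers $\varepsilon_i=(R_i-H_c)/\delta$ satisfy $\sum_{i\in I_c}\varepsilon_i^2\le4$.

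At most $4\sqrt r$ indices in $I_c$ have $|\varepsilon_i|>r^{-1/4}$. Make each of them a singleton block. Group the others by cutting $[-r^{-1/4},r^{-1/4}]$ into at most $3\sqrt r$ intervals of length at most $r^{-3/4}$. This partitions $I_c$ into at most $7\sqrt r$ blocks. If $R_B$ is the largest norm in a block $B$, then $0\le R_B-R_i\le\delta r^{-3/4}$ for all $i\in B$.

*Step 2: the secant inequality.* For $i\in B\subset I_c$, take $\xi_i=e_i-\bar e_B$, $z'_i=p_c/R_B$ and $\omega_i=R_B/\delta$. Then $\|[\xi_i]\|\le1$, and
$$
\omega_i(z_i-z'_i)=e_i+\frac{R_B-R_i}{\delta}\,z_i.
$$
The matrix with these columns has norm at most $1+r^{-1/4}$. Since $\sum_{i\in B}\xi_i=0$ and $g(z_i)=\phi_ix_i-v$,
$$
\sum_{i\in B}\langle\xi_i,g(z_i)-g(z'_i)\rangle=\sum_{i\in B}\phi_i\langle\xi_i,x_i\rangle\ge\tau\delta(|B|-1).
$$
Lemma A.1 gives
$$
(1+r^{-1/4})\|g\|_{\rm p}\ge\tau\sum_BR_B(|B|-1).
$$
Remove one index from each block. The blocks of group $c$ contribute to the last sum at least the sum of the remaining $R_i$, which is at least
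$$
(n-7\sqrt r)H_c-2\delta\sqrt n\ge(n-9\sqrt r)H_c.
$$
For large $r$, the factor $n-9\sqrt r$ is positive. By (6),
$$
\mathcal V_{\rm sink}\ge2\tau\rho\,\frac{r-9C\sqrt r}{1+r^{-1/4}}.
$$
This proves both lower bounds.

**Upper bound.** Take $v=-\lambda\bar d$ if $C\ge2$, and $v=(3\delta-\lambda)\bar d_1$ if $C=1$. Put $\beta=|\lambda\bar d_c+v|$ and $\hat\rho=(\beta^2+\delta^2)^{1/2}$. Then $\hat\rho=\rho$ for $C\ge2$, and $\hat\rho=\sqrt{10}\,\delta$ for $C=1$. In both cases $\delta^2/\beta^2\le2/15$, so $\hat\rho/\beta<1.07$.

With $\alpha=1/(40r)$, define
$$
Wx_0=v,\qquad W(\lambda\bar d_c)=-c_c+\alpha\beta t_c,\qquad We_i=\alpha e_i.
$$
Then $\|W\|_*=O(C)$, and every dormant state has norm $\hat\rho$. An active state is $\alpha(\beta t_c+\delta\bar e_S)$, whose norm is $\alpha N$ for some $N\in[\beta,\hat\rho]$.

Use gain $\tau$ for dormant tokens and gain $\phi=\alpha+\tau\hat\rho/N$ for active tokens. The latter lies in $[\tau,1.05]$, so it is admissible. Let one part of the MLP compute $\tau\hat\rho P_Ez-v$. This has path norm $\tau\hat\rho r$, because $\langle e_i,z\rangle=\sigma(\langle e_i,z\rangle+1)-1$ on the unit sphere. The output that remains to be produced is:

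- zero on BOS and idle states;
- $\tau\lambda\bar d_c$ on the dormant states of group $c$;
- $v+c_c-\alpha\beta t_c+\phi\lambda\bar d_c$ on the active states of group $c$.

The neuron $\sigma(\langle\bar d_c,z\rangle)$ equals a constant larger than $0.4$ on the dormant states of group $c$, and zero on all other states. It supplies the second item.

The form $\langle t_c,z\rangle$ equals $\beta/N\in[0.9,1]$ on the active states of group $c$, and zero on all other states. The third item is affine in this form, with bounded coefficients. So the two neurons $\sigma(\langle t_c,z\rangle)$ and $\sigma(\langle t_c,z\rangle-\frac12)$ supply it.

Altogether, $\mathcal V_{\rm sink}\le2\tau\hat\rho r+O(C)$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1(a)

Set $W(\lambda\bar d_c)=t_c$ and $We_i=\zeta_i$. Then $\|W\|_*=O(\sqrt{rq})$. BOS and idle tokens have states $x_0$ and $c_c$, and they require MLP output zero.

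Any other query $x$ attends to a set $S\subset I_c$ with $|S|\le s$, where $S=\{i\}$ if $x=x_i$. Its state is
$$
y=x+t_c+\delta\bar\zeta_S,\qquad 2\le|y|^2\le2+M.
$$
With gain one, it requires MLP output $\lambda\bar d_c-t_c+\delta\bar e_S-\delta\bar\zeta_S$.

The form $\langle t_c,z\rangle$ equals $1/|y|$ on these states of group $c$, and zero on all other states. Their indicator $\chi_c$ is therefore 1-simple, and so is $h=|y|\sum_c\chi_c$. With $\Lambda=1/\delta$, the vector $u=h\Lambda P_Fz$ equals $\bar\zeta_S$ on these states, and zero on BOS and idle states. On all states, the required output is
$$
\sum_c\chi_c\,(\lambda\bar d_c-t_c)+\delta D(u)-\delta u.
$$
By Lemmas A.2 and A.4, its seminorm is $O(1+\delta\Lambda\sqrt{rq})=O(r^{1/2+\gamma})$. ∎

### C.2 Proof of Theorem 6.1(b)

Put $\alpha=r^{-1/4}$ and $\beta=4/\sqrt s$, and define $\nu>0$ by $2\nu^2M=\frac1s-\frac1{s+1}$. Set
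$$
W(\lambda\bar d_c)=-c_c+\alpha\delta\beta\,t_c,\qquad We_i=\alpha(e_i+\nu\zeta_i).
$$
Then $\|W\|_*=O(r^{3/4})$. BOS and idle tokens again require MLP output zero. We treat dormant and active states separately, and then combine the two networks.

*Step 1: dormant states.* These are
$$
y=\lambda\bar d_c-c_c+\alpha\delta\beta t_c+\delta(1+\alpha)e_i+\alpha\delta\nu\zeta_i.
$$
They have a common norm $R_0\in[1,2]$. On them, the indicator of group $c$ is the linear form $R_0\langle\bar d_c,z\rangle/\lambda$. With $\Lambda=R_0/(\alpha\delta\nu)$, we have $u:=\Lambda P_Fz=\zeta_i$. With gain one, the required output is
$$
x_i-Wx_i=(\lambda\bar d_c+c_c-\alpha\delta\beta t_c)+\delta(1-\alpha)D(u)-\alpha\delta\nu\,u.
$$
By Lemma A.4, its seminorm on the dormant states is $O(\sqrt{rq}/\alpha)=O(r^{3/4+\gamma})$.

*Step 2: active states.* These are $y=\alpha\delta(\beta t_c+\bar e_S+\nu\bar\zeta_S)$, so
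$$
z=\frac{\beta t_c+\bar e_S+\nu\bar\zeta_S}{N},\qquad N^2=\beta^2+\frac1{|S|}+\nu^2|\bar\zeta_S|^2\in[\beta^2,\beta^2+2].
$$
The form $\langle t_c,z\rangle$ equals $\beta/N$ on group $c$ and zero on the other groups. Thus $N$ and the group indicators are 1-simple on the active states.

If $|S|\le s$, then $N^2\ge\beta^2+1/s$. If $|S|>s$, then $N^2\le\beta^2+1/s-\nu^2M$. Because of this gap, the indicator $\chi$ of $|S|\le s$ is also 1-simple. Define
$$
\phi_0=\alpha+(1-\alpha)\frac\beta N,\qquad \phi=\phi_0+\chi\,(1-\phi_0).
$$
The gain $\phi$ equals one when $|S|\le s$. Otherwise it lies in $[4/\sqrt{17},1]\subset[0.97,1]$. So it is always admissible.

Put $u=(N/\nu)P_Fz=\bar\zeta_S$, which has the form required in Lemma A.4 with $\Lambda=1$. Using $P_Ez=\bar e_S/N$, we can write the required output $c_c+\phi(\lambda\bar d_c+\delta\bar e_S)-y$ as
$$
(c_c-\alpha\delta\beta t_c+\phi\lambda\bar d_c)+(1-\alpha)\beta\delta\,P_Ez+\delta\chi(1-\phi_0)D(u)-\alpha\delta\nu\,u.
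$$
The first term has seminorm $O(1)$ by Lemma A.2. The second has seminorm at most $\beta\delta r=4\delta r/\sqrt s$. The last two have seminorm $O(\sqrt{rq})$ by Lemma A.4.

*Step 3: gating.* Consider
$$
\Gamma_1(z)=1-\frac{R_0}\lambda\sum_c\langle\bar d_c,z\rangle,\qquad
\Gamma_2(z)=2\Big\langle x_0+\sum_c\Big(c_c+\frac2\lambda\bar d_c\Big),z\Big\rangle.
$$
The first is zero on dormant states and one on all others. The second is zero on active states, equals $2/R_0\ge1$ on dormant states, and equals $2$ on BOS and idle states.

Both gradients are bounded in terms of $C$ alone, and the required outputs are bounded by an absolute constant. Apply Lemma A.3 to Steps 1 and 2 and add the resulting networks. This proves (b).

Finally, take $\gamma=1/8$. For every $s$, part (b) gives $\limsup_{r\to\infty}\sup\mathcal V_{\rm diag}/r\le K_0/\sqrt s$, where the supremum is over orthogonal instances with the given $r$ and $C$. Letting $s\to\infty$ proves the uniform $o(r)$ bound. ∎

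### C.3 Proof of Theorem 6.2

Consider any diagonal solution, and put $A=\|W\|_*$ and $m=\|g\|_{\rm p}$. Each $i\in I_c$ gives a dormant state $x_i+Wx_i$ and, for $S=\{i\}$, an active state $c_c+Wx_i$. At either state, the MLP outputs $\phi x_i-Wx_i$ for an admissible gain $\phi$.

The two states differ by $x_i-c_c$, which has norm at least one. Their norms therefore sum to at least one. So, for each pair $\{i,j\}$ in the definition of $\Sigma$, we can choose one of the two types such that the two states of that type satisfy $R_i+R_j\ge1$.

For the active type, $y_i-y_j=W\Delta$, and hence $|R_i-R_j|\le|W\Delta|$. For the dormant type, $y_i-y_j=\Delta+W\Delta$. Using $\langle x_i+x_j,\Delta\rangle=0$, we get
$$
R_i^2-R_j^2=\langle y_i+y_j,W\Delta\rangle+\langle x_i+x_j,W^\top\Delta\rangle.
$$
In both cases, $|R_i-R_j|\le|W\Delta|+2|W^\top\Delta|$. Over all pairs, these numbers have Euclidean norm at most $3\|W\|_F\|\Sigma\|^{1/2}\le3A\|\Sigma\|^{1/2}$.

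The matrix with columns $y_i-y_j$ has norm at most $(1+A)\|\Sigma\|^{1/2}$. By (4),
$$
\big\|[\omega(z_i-z_j)]\big\|\le(1+4A)\|\Sigma\|^{1/2}.
$$
On the other hand, (3) gives
$$
\sum_{\{i,j\}}\big|\langle\Delta,g(z_i)-g(z_j)\rangle\big|\ge\tfrac34\operatorname{tr}\Sigma-\operatorname{tr}(W\Sigma)\ge\tfrac34\operatorname{tr}\Sigma-A\|\Sigma\|.
$$
Since $\omega\ge1/2$, Lemma A.1 yields $\frac34r_{\rm eff}\le A+2m(1+4A)$. With $V=2A+2m$, the right-hand side is at most $V+V^2/2$. Thus $(V+1)^2\ge\frac32r_{\rm eff}$, which proves the claim. ∎

## D Proofs for Section 7

### D.1 Proof of Theorem 7.1

The matrix (5) shows that $\mathcal Q_{\rm sink}=O(C)$. For the diagonal pattern, take
$$
W_{QK}=\theta P_E+\frac\kappa{\sqrt d}\sum_cc_c\Big(c_c+\frac2\lambda\bar d_c\Big)^\top.\tag{7}
$$
Every query other than BOS gives score $\kappa$ to itself. The query $c_c$ gives score $2\kappa$ to the dormant tokens of its group, and all other scores are zero. Hence $\mathcal Q_{\rm diag}\le2\theta r+O(C)$. In both (5) and (7), copy-paste queries see only the centroid of a dormant key, as assumed in [1].

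For the converse, we follow [1]. Adding the margin constraints for the two orders of a pair in one group gives
$$
(e_i-e_j)^\top W_{QK}(e_i-e_j)\ge2\theta.
$$
There are $Cn(n-1)/2$ such pairs, where $n=r/C$. The matrices $(e_i-e_j)(e_i-e_j)^\top$ sum to $n\Pi$, where $\Pi$ is an orthogonal projector of rank $r-C$. Therefore $\|W_{QK}\|_*\ge\operatorname{tr}(\Pi W_{QK})\ge\theta(r-C)$.

Combining these estimates with Theorems 5.3 and 6.1 gives
$$
\mathcal R_{\rm sink}=(2+o(1))\,\theta_*r,\qquad \mathcal R_{\rm diag}=(2+o(1))\,\theta r+o(r).
$$
As $1/2<\theta_*<1$, the first claim follows.

If $\delta$ and $\kappa$ are fixed, then $d\ge2r$ implies $\theta r=O(\sqrt r)$. For bounded copy width, Theorem 6.1(a) then gives $\mathcal R_{\rm diag}=O(r^{1/2+\gamma})$ for every $\gamma>0$. Theorem 6.2 gives the matching bound $\mathcal R_{\rm diag}\ge\sqrt{r-C}-1$. ∎

### D.2 Proof of Corollary 7.2

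Rotary embeddings do not affect $\mathcal V$. Since $T\le r+C$, it suffices to show that both query-key costs are $O(C\log T)$.

The matrix (5) has rank at most $C+1$. A balanced factorization through the unrotated subspace realizes the sink at cost $O(C)$.

For the diagonal pattern, factor the second term of (7) through the unrotated subspace. Choose a set $J$ of $O(\log T)$ frequencies that meets each of the prescribed dyadic intervals. Let $p$ be the sum of one unit vector from each corresponding plane. Add
$$
\Big(\frac{33\kappa}{\sqrt d}\Big)^{1/2}\,p\,\Big(\sum_c\frac{\bar d_c}\lambda\Big)^\top
$$
to both $W_Q$ and $W_K$, at cost $O(C|J|)$.

The scores of copy-paste queries do not change. A dormant query gives score $33\kappa\sum_{j\in J}\cos(k\omega_j)$ to a dormant key at distance $k$, and zero to all other keys. In particular, it gives score $33\kappa|J|$ to itself.

For $1\le k\le T$, the frequency chosen for $a=\lceil\log_2k\rceil$ satisfies $k\omega_j\in[1/4,1]$. The self-score therefore exceeds every other score by at least $33\kappa(1-\cos\frac14)>\kappa$. This realizes the diagonal pattern. ∎
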